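# A short proof of oracle recovery for supervised clustering and feature selection over a graph

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Shen, Huang and Pan showed that least squares under two truncated $L_1$ constraints, one on the nodes of a graph and one on its edges, returns the oracle estimator with high probability and attains its risk. This article gives a short, self-contained proof of their theorem. Rounding to a randomly shifted grid reduces the nonconvex feasible set to finitely many subspaces. For each subspace, one product of scalar Gaussian integrals controls both the probability of an error and its contribution to the risk. The numerical constants are preserved, and the truncation parameter may be larger by a factor of order $p/(\log p)^{1/2}$. Two examples show how ambiguous points in the original statement must be read.

*Some key words:* Minimax risk; Nonconvex constraint; Oracle estimator; Randomized rounding.

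## 1. INTRODUCTION

A high-dimensional regression becomes tractable when most coefficients vanish and the others take few distinct values. If this grouping were known, one would fit one parameter per nonzero group by least squares. The main result of Shen et al. (2012), their Theorem 2, states that the global minimizer of a constrained criterion reproduces this oracle fit without knowing the grouping. It comprises a finite-sample probability bound, consistency, a risk equivalence and a minimax property. We prove all four parts. Their separate results on computation and local minimizers are not considered.

Several related results are known. Shen et al. (2013) treat feature selection alone, and Zhu et al. (2013) group coefficients by absolute value over a graph. Wang et al. (2022) and Behdin et al. (2026) prove recovery of groups for exact combinatorial criteria, where no truncation error arises. We know of no later proof of the theorem considered here.

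The original proof is in an online supplement that was not available to us, so our comparison rests on our recollection of the closely related proofs of Shen et al. (2013) and Zhu et al. (2013). These compare each wrong fit with the oracle fit. They split the difference into a noncentral quadratic form and a form in the difference of two projections, bound the two separately, and balance several free parameters. A further tail argument gives the risk.

Our proof needs no splitting of the error event, no bound for a difference of projections and no separate tail argument. A rounding step treats both constraints at once, uses no paths in the graph, and makes the cost of truncation an absolute constant. Each wrong fit is then compared with the true mean, and a single random variable controls both the indicator of an error and the loss.

The tools are borrowed. Randomly shifted intervals are a standard device for the truncated linear metric in approximation algorithms (Gupta & Tardos, 2000; Chekuri et al., 2005). The controlling variable is a slightly modified square root of a likelihood ratio, in the manner of Chernoff (1952). Counting models by the number of omitted predictors, and using a triangle inequality with weight of order $n$, are ideas we recall from Shen et al. (2013) and Zhu et al. (2013). The minimax lower bound is the van Trees argument (Gill & Levit, 1995). Every step is proved below.

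## 2. METHOD OF PROOF

### 2.1. Set-up

Let $X$ be a fixed $n\times p$ matrix with $p\ge2$, and let
$$Y=\mu+\epsilon,\qquad \mu=X\beta^0,\qquad \epsilon\sim N(0,\sigma^2I).$$
Let $\mathcal E$ be the edge set of a graph on $\{1,\dots,p\}$, and let $\|\cdot\|$ denote the Euclidean norm. Write $s_1^0$ for the number of nonzero entries of $\beta^0$, and $s_2^0$ for the number of edges $\{j,j'\}$ with $\beta_j^0\ne\beta_{j'}^0$. For $\tau>0$, the estimator $\hat\beta^{\rm gl}$ is any measurable global minimizer of $\|Y-X\beta\|^2$ subject to
$$\sum_{j=1}^p\min\left(\frac{|\beta_j|}{\tau},1\right)\le s_1^0,\qquad \sum_{\{j,j'\}\in\mathcal E}\min\left(\frac{|\beta_j-\beta_{j'}|}{\tau},1\right)\le s_2^0.\tag{1}$$
A minimizer exists because the feasible set is a finite union of polyhedra.

A grouping $\mathcal G$ is a partition of the nodes into a possibly empty zero group $\mathcal G_0$ and $K(\mathcal G)$ unlabelled nonzero groups. Let $M(\mathcal G)$ be the space of vectors that vanish on $\mathcal G_0$ and are constant on each group. The grouping of a vector is its partition into level sets. That of $\beta^0$ is $\mathcal G^0$, with zero group $\mathcal G_0^0$ and $K^0=K(\mathcal G^0)$.

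The oracle estimator $\hat\beta^{\rm ols}$ is the least squares estimator over $M(\mathcal G^0)$. As in Shen et al. (2012), it is assumed to be well defined, that is, $X$ is injective on $M(\mathcal G^0)$. Finally, $\mathcal T$ is the set of groupings $\mathcal G\ne\mathcal G^0$ with at most $s_1^0$ nodes outside $\mathcal G_0$ and at most $s_2^0$ edges joining different groups.

### 2.2. Randomized rounding and a Gaussian bound

A feasible vector either has the true structure exactly or is close to a wrong one.

**LEMMA 1.** *If $\beta$ satisfies (1) and $\beta\notin M(\mathcal G^0)$, then $\max_j|\beta_j-b_j|\le2\tau$ for some $\mathcal G\in\mathcal T$ and $b\in M(\mathcal G)$.*

The next lemma treats one wrong subspace.

**LEMMA 2.** *Let $\sigma=1$ and $\delta^2=(2\log2)/n$. Let $V\subset\mathbb R^n$ be a subspace of dimension at most $K$, at distance $\Delta$ from $\mu$. For a random vector $\hat\mu$, let $A$ be the event that $\|Y-\hat\mu\|\le\|\epsilon\|$ and $\hat\mu$ is within distance $\delta$ of $V$. Then, with $q=(7/3)\,2^{K/2}e^{-\Delta^2/10}$,*
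$${\rm pr}(A)\le q,\qquad E\{\|\hat\mu-\mu\|^2I(A)\}\le4(8+2K+\Delta^2)q.$$

## 3. THEORY

For $\mathcal G\in\mathcal T$, let $\Delta(\mathcal G)$ be the distance from $\mu$ to $XM(\mathcal G)$, let $m(\mathcal G)=\max(|\mathcal G_0\setminus\mathcal G_0^0|,1)$, and let $T_{\mathcal G_0}$ be the set of members of $\mathcal T$ with zero group $\mathcal G_0$. Define
$$C_{\min}=\min_{\mathcal G\in\mathcal T}\frac{\Delta(\mathcal G)^2}{n\,m(\mathcal G)},\qquad \bar K=\max_{\mathcal G\in\mathcal T}\frac{K(\mathcal G)}{m(\mathcal G)},\qquad \log S^*=\max_{\mathcal G\in\mathcal T}\frac{\log|T_{\mathcal G_0}|}{m(\mathcal G)},$$
and put $L=2\log p+\bar K+2\log S^*$. If $\beta^0=0$, then $\mathcal T$ is empty and we set $C_{\min}=\infty$ and $\bar K=\log S^*=0$.

The null grouping, for which $K(\mathcal G)=0$, has $M(\mathcal G)=\{0\}$. Let $\mathcal T'$ be $\mathcal T$ with this grouping removed, unless it is the only member. Since every subspace contains $0$, Lemma 1 holds with $\mathcal T'$ in place of $\mathcal T$.

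**LEMMA 3.** *For $x\ge L$,*
$$\sum_{\mathcal G\in\mathcal T'}2^{K(\mathcal G)/2}e^{-m(\mathcal G)x}\le\frac37\,e^{L-x}.$$

The main result follows by summing Lemma 2 over $\mathcal T'$. Write $R(\hat\beta,\beta^0)=n^{-1}E\|X(\hat\beta-\beta^0)\|^2$ for the risk, and $\lambda_{\max}$ for the largest eigenvalue of $X^{\rm T}X$.

**THEOREM 1 (Global minimizer).** *If $\tau\le\sigma\{\log2/(2np\lambda_{\max})\}^{1/2}$, then*
$${\rm pr}(\hat\beta^{\rm gl}\ne\hat\beta^{\rm ols})\le\exp\left\{-\frac n{10\sigma^2}\left(C_{\min}-10\sigma^2\,\frac{2\log p+\bar K+2\log S^*}{n}\right)\right\}.\tag{2}$$
*If also $C_{\min}\ge d_1\sigma^2L/n$ for a constant $d_1>10$, then the following hold as $n,p\to\infty$.*

(A) *With probability tending to one, $\hat\beta^{\rm gl}$ equals $\hat\beta^{\rm ols}$ and has grouping $\mathcal G^0$.*

(B) $R(\hat\beta^{\rm gl},\beta^0)=\{1+o(1)\}R(\hat\beta^{\rm ols},\beta^0)=\{1+o(1)\}K^0\sigma^2/n$.

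(C) *Let $l=d_1\sigma^2L/n$, or any larger threshold depending on $\beta^0$ only through $\mathcal G^0$. Then* (A) *and* (B) *are uniform over $B_0(u,l)=\{\beta^0:K^0\le u,\ C_{\min}\ge l\}$. If $u^*$ is the largest value of $K^0$ on this set, then*
$$\frac{\sigma^2u^*}n\le\inf_{\hat\beta}\sup_{B_0(u,l)}R(\hat\beta,\beta^0)\le\sup_{B_0(u,l)}R(\hat\beta^{\rm gl},\beta^0)=\{1+o(1)\}\frac{\sigma^2u^*}n,\tag{3}$$
*where the infimum is over all estimators that, like $\hat\beta^{\rm gl}$, may use $(s_1^0,s_2^0)$.*

Shen et al. (2012) require $\tau\le2\sigma\{\log p/(2np^3\lambda_{\max})\}^{1/2}$. This forces $p\ge2$ and implies our condition, because $p^{-2}\log p\le(\log2)/4$. They also assume that the true groups are connected, which our proof does not use. The remaining differences from their printed statement are as follows.

First, their loss is written without $X$, but its norm is on $\mathbb R^n$ and its oracle value is $K^0\sigma^2/n$, so it is the loss used here. Their definition of $T_{\mathcal G_0}$ has $\mathcal G_0^0$ where $\mathcal G_0$ is meant; as printed, the set does not depend on its subscript.

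Second, their maxima defining $\bar K$ and $S^*$ omit the wrong groupings with $\mathcal G_0=\mathcal G_0^0$, and the projection in their $C_{\min}$ has two readings. Read literally, it is onto the span of all columns outside $\mathcal G_0$. If an omitted grouping exists, their $C_{\min}$ is then zero and their claim is vacuous. If none exists, their $L$ equals ours and their $C_{\min}$ is at most ours, so Theorem 1 applies; our proof of the lower bound in (3) also holds verbatim for their band. On the other reading, the projection is onto $XM(\mathcal G)$, as here. The omitted groupings must then be included, as Example 1 shows.

Third, their minimax identity is (3) with $u^*=u$, understood up to a factor $1+o(1)$. By (B), it can hold only if $u^*/u\to1$. The lower bound in (3) applies in particular to estimators that do not know $(s_1^0,s_2^0)$, but Example 2 shows that these need not attain it.

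## 4. EXAMPLES

The examples justify the conventions above and are not used in the proof. Both have $\sigma=1$, $n=p$ and connected true groups.

*Example 1.* Take $r+2$ disjoint cliques $H,H',H_1,\dots,H_r$, each with $r^2$ nodes, and let $r\to\infty$. Join $H$ to $H'$ by $r$ edges and to each $H_k$ by one edge. Let $X=I$, and let $\beta^0$ equal $r+r^{-1/2}$ on $H'$ and $r$ elsewhere, so that $(s_1^0,s_2^0)=(p,r)$.

No member of $\mathcal T$ splits a clique, so a nonempty zero group has at least $r^2$ nodes. Omitting the groupings with $\mathcal G_0=\mathcal G_0^0=\emptyset$ would therefore give $\bar K\le(r+2)/r^2$ and $\log S^*\le(r+2)\log(r+2)/r^2$, whence $L=O(\log r)$.

A member of $\mathcal T$ either has a nonempty zero group and $\Delta^2/m\ge r^2$, or merges $H$ with $H'$ and has $\Delta^2/m\ge r/2$. The right side of (2) would thus tend to zero. However, the grouping with nonzero groups $H\cup H',H_1,\dots,H_r$ is in $\mathcal T$ and has $\Delta^2=r/2$. Let $P$ and $P_0$ be the projections for this grouping and the true one. The oracle residual sum of squares exceeds that of this grouping by
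$$\|P\epsilon\|^2-\|P_0\epsilon\|^2-\Delta^2-2\epsilon^{\rm T}(I-P)\mu=r/2+O_{\rm pr}(r^{1/2}).$$
Hence the left side of (2) tends to one.

*Example 2.* Take the path $1,\dots,p$ with the extra edge $\{p-2,p\}$. Let $e_j$ denote the coordinate vectors, and let $X$ have columns $e_1,\dots,e_{p-1}$ and $e_1+e_2+e_p/p$. For $a\in[p,2p]$, the vectors $a(e_1+e_2)$ and $ae_p$ have $(s_1^0,s_2^0)=(2,1)$ and $(1,2)$, respectively. For large $p$, every member of $\mathcal T$ has at most one node outside its zero group in both cases. Thus $nC_{\min}\ge p^2$ and $L\le2\log p+1$, and both vectors lie in $B_0(1,d_1L/n)$.

Choose between the two types by a fair coin, and give $a$ a cosine-squared density on $[p,2p]$. Even if the type is revealed, the van Trees argument below gives Bayes squared error at least $1-o(1)$ for the component of $\mu$ along $e_1+e_2$. The component along $e_p$ is either $0$ or $a/p\in[1,2]$. Even if $a$ is revealed, its Bayes squared error is at least a constant $c>0$. An estimator that does not know $(s_1^0,s_2^0)$ therefore has maximum risk at least $\{1+c-o(1)\}/n$.

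## APPENDIX: PROOFS

*Proof of Lemma 1.* Let $t$ be uniform on $(0,1)$, and cut the real line at the points $\pm(k+t)\tau$ $(k=1,2,\dots)$. Almost surely no $\beta_j$ is a cut point. Move each $\beta_j$ to the midpoint of its interval. This gives a vector $b$ with $\max_j|\beta_j-b_j|\le2\tau$. Let $\mathcal G$ be its grouping and $N$ the number of edges joining different groups.

If $b_j\ne0$, then $|\beta_j|>\tau$, so by (1) at most $s_1^0$ nodes lie outside $\mathcal G_0$. The expected number of cut points in an interval $J$ is $\tau^{-1}$ times the length of $J\setminus[-\tau,\tau]$. Hence
$${\rm pr}(b_j\ne b_{j'})\le\min(|\beta_j-\beta_{j'}|/\tau,1),$$
and (1) gives $E(N)\le s_2^0$.

Suppose that $\mathcal G$ is never in $\mathcal T$. Then for each $t$ either $N>s_2^0$, or $\mathcal G=\mathcal G^0$ and $N=s_2^0$. Since $E(N)\le s_2^0$, we have $\mathcal G=\mathcal G^0$ almost surely. So $|\beta_j|>\tau$ at all $s_1^0$ nodes outside $\mathcal G_0^0$. These nodes exhaust the first constraint in (1), which forces $\beta$ to vanish on $\mathcal G_0^0$. Distinct numbers outside $[-\tau,\tau]$ are separated with positive probability, so $\beta$ is also constant on each nonzero group of $\mathcal G^0$. Thus $\beta\in M(\mathcal G^0)$, a contradiction. □

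*Proof of Lemma 2.* Let $P$ be the projection onto $V$, put $\rho=2n/(2n+1)\ge2/3$, and define
$$\Lambda=2\exp\left[\tfrac14\left\{\|\epsilon\|^2-\rho\|(I-P)Y\|^2\right\}\right].$$
On $A$, the point $v=P\hat\mu$ satisfies $\|Y-v\|\le\|\epsilon\|+\delta$. By Pythagoras' theorem and the Cauchy–Schwarz inequality,
$$\rho\|(I-P)Y\|^2+\rho\|PY-v\|^2\le\rho(\|\epsilon\|+\delta)^2\le\|\epsilon\|^2+2n\delta^2=\|\epsilon\|^2+4\log2.$$
Hence $\|PY-v\|^2\le6\log\Lambda$ on $A$, and in particular $\Lambda\ge1$ there. Since $\hat\mu-\mu=(\hat\mu-v)+(v-PY)+P\epsilon-(I-P)\mu$ and $\delta^2<2$, we obtain
$$I(A)\le\Lambda,\qquad\|\hat\mu-\mu\|^2I(A)\le4(8+\|P\epsilon\|^2+\Delta^2)\Lambda.\tag{4}$$

In an orthonormal basis adapted to $V$, the variable $\Lambda$ is a product of independent factors. For $Z\sim N(0,1)$, $w\ge0$ and real $a$, completing the square gives
$$E\exp\left\{\frac{Z^2-w(Z+a)^2}4\right\}=\left(\frac2{1+w}\right)^{1/2}\exp\left\{-\frac{wa^2}{4(1+w)}\right\}.$$
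Use $w=0$ for the coordinates in $V$ and $w=\rho$ for the others. Then
$$E(\Lambda)\le2\cdot2^{K/2}\left(1+\frac1{4n+1}\right)^{n/2}\exp\left(-\frac{\Delta^2}{8+2/n}\right)\le q,$$
because $2e^{1/8}<7/3$. Moreover, $E(Z^2e^{Z^2/4})=2E(e^{Z^2/4})$, so $E(\|P\epsilon\|^2\Lambda)\le2K\,E(\Lambda)$. Taking expectations in (4) proves both claims. □

*Proof of Lemma 3.* As $m(\mathcal G)\ge1$, it suffices to take $x=L$. If $\mathcal T'$ contains at most the null grouping, the sum is at most $p^{-2}\le1/4$. Otherwise every member has $K(\mathcal G)\ge1$, so
$$2^{K(\mathcal G)/2}\le(\sqrt2/e)\,e^{K(\mathcal G)}\le(\sqrt2/e)\,e^{m(\mathcal G)\bar K}.$$
At most $(S^*)^m$ groupings share a given zero group, where $m$ is their common value of $m(\mathcal G)$. Together they contribute at most $(\sqrt2/e)p^{-2m}$.

Put $s=s_1^0$. A grouping in $\mathcal T$ that omits $i$ of the $s$ informative nodes includes at most $i$ of the other $p-s$. There are thus at most $\binom si(p-s+1)^i$ such zero groups, and the sum is at most $\sqrt2/e$ times
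$$\frac1{p^2}+\sum_{i=1}^s\binom si\left(\frac{p-s+1}{p^2}\right)^i=\frac1{p^2}+\left(1+\frac{p-s+1}{p^2}\right)^s-1.$$
For $p=2$ this is $3/4$ or $13/16$. For $p\ge3$ we have $s(p-s+1)\le(p+1)^2/4\le4p^2/9$, so it is at most $1/9+e^{4/9}-1<13/16$. Finally, $13\sqrt2/(16e)<3/7$. □

*Proof of Theorem 1.* Dividing $Y$, $\beta$ and $\tau$ by $\sigma$, we may take $\sigma=1$. If $\beta^0=0$, both estimators vanish, so suppose that $K^0\ge1$. Write $\hat\mu=X\hat\beta^{\rm gl}$ and $F=\{\hat\beta^{\rm gl}\ne\hat\beta^{\rm ols}\}$.

Every vector of $M(\mathcal G^0)$ satisfies (1). Therefore $\|Y-\hat\mu\|\le\|\epsilon\|$ always, and $\hat\beta^{\rm gl}\notin M(\mathcal G^0)$ on $F$. Since $4p\tau^2\lambda_{\max}\le\delta^2$, Lemma 1 shows that $F$ is covered by the events $A$ of Lemma 2 with $V=XM(\mathcal G)$, $\mathcal G\in\mathcal T'$.

Put $x=nC_{\min}/10$. If $x<L$, then (2) is trivial. Otherwise Lemmas 2 and 3 give
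$${\rm pr}(F)\le\frac73\sum_{\mathcal G\in\mathcal T'}2^{K(\mathcal G)/2}e^{-m(\mathcal G)x}\le e^{L-x},$$
which is (2).

For (A), the assumption $nC_{\min}\ge d_1L$ gives ${\rm pr}(F)\le p^{-2(d_1/10-1)}\to0$. The $K^0$ group coefficients of $\hat\beta^{\rm ols}$ have a nonsingular normal distribution. They are thus almost surely distinct and nonzero, so $\hat\beta^{\rm ols}$ has grouping $\mathcal G^0$.

For (B), fix $d\in(10,d_1)$. Each $\mathcal G\in\mathcal T'$ has $\Delta^2\ge d_1mL\ge\max(8,2K)$, so
$$(8+2K+\Delta^2)e^{-\Delta^2/10}\le3\Delta^2e^{-\Delta^2/10}\le c\,e^{-\Delta^2/d}\le c\,e^{-md_1L/d},$$
where $c$ depends only on $d$. Summing the second bound of Lemma 2, and using Lemma 3 with $x=d_1L/d$, gives
$$E\{\|\hat\mu-\mu\|^2I(F)\}\le4c\,p^{-2(d_1/d-1)}\to0.$$
Outside $F$, the loss $\|\hat\mu-\mu\|^2$ equals the oracle loss $W$, which is $\chi^2_{K^0}$. Now $E(W)=K^0$, and $E\{WI(F)\}\le K^0\{3\,{\rm pr}(F)\}^{1/2}$ by the Cauchy–Schwarz inequality. This proves (B).

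For (C), the bounds just obtained on ${\rm pr}(F)$ and on the relative error in (B) depend only on $p$ and $d_1$. This gives the uniformity and all of (3) except its first inequality, for which we may suppose that $u^*\ge1$.

Take $\beta^*\in B_0(u,l)$ whose grouping $\mathcal G^*$ has $u^*$ nonzero groups, and choose $b_1,\dots,b_{u^*}\in M(\mathcal G^*)$ with the $Xb_k$ orthonormal. The vectors with grouping $\mathcal G^*$ form a relatively open cone in $M(\mathcal G^*)$. On this cone $l$ and $(s_1^0,s_2^0)$ are constant, while $C_{\min}$ is continuous, homogeneous of degree two and positive at $\beta^*$. Hence, for any $h>0$ and all sufficiently large $t$, the vectors
$$\beta_\theta=t\beta^*+\sum_k\theta_kb_k,\qquad\theta\in[-h,h]^{u^*},$$
all lie in $B_0(u,l)$ and share the same $(s_1^0,s_2^0)$.

Let the $\theta_k$ be independent with density $h^{-1}\cos^2\{\pi\theta_k/(2h)\}$ on $[-h,h]$. Let $D_k$ be the derivative in $\theta_k$ of the logarithm of the joint density of $(Y,\theta)$. Direct integration gives $E(D_k^2)=1+\pi^2/h^2$.

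For an estimator $\hat\beta$ with finite maximum risk, put $\hat\theta_k=(Xb_k)^{\rm T}X(\hat\beta-t\beta^*)$. The prior density vanishes at $\pm h$, so integration by parts gives $E\{(\hat\theta_k-\theta_k)D_k\}=1$. By the inequalities of Bessel and Cauchy–Schwarz,
$$n\sup_{B_0(u,l)}R(\hat\beta,\beta^0)\ge\sum_kE\{(\hat\theta_k-\theta_k)^2\}\ge\frac{u^*}{1+\pi^2/h^2}.$$
Letting $h\to\infty$ completes the proof. □
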